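\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{Uniqueness Without Conditions at Infinity\\ in Carbon Emission Control With Allowance Purchases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hamilton--Jacobi--Bellman (HJB) variational inequality of a firm that abates its emissions at a power cost with exponent $q>1$ and may buy allowances at any time. For $q=2$, Chen, Dong, Huang and Liang proved uniqueness among classical solutions that are nonnegative, monotone and convex in the excess emissions, and of prescribed growth. We show that for every $q>1$ the value function is the only nonnegative classical solution. For $q>3/2$ we find all classical solutions, with no side condition. They differ from the value function by functions of price and time, so they all give the same free boundary and the same strategy. The obstacle problem for the marginal cost, posed with no condition at infinity, has a unique solution if and only if $q>3/2$.
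\end{abstract}

\section{Introduction}

Under a cap-and-trade scheme, a firm whose emissions exceed its quota has two remedies. It can abate, at a cost that is convex in the abatement rate, or it can buy allowances at an uncertain price. When purchases may be made at any moment, finding the cheapest combination is a singular stochastic control problem. The firm's decisions are read off from a solution of an HJB variational inequality on an unbounded state space, so one needs to know which solutions give the right decisions.

Soner and Shreve \cite{SS} and Dai and Yi \cite{DY} analyse parabolic problems with a gradient constraint through the obstacle problem satisfied by one derivative. Chen and Qian \cite{CQ} develop a regularity theory for concave solutions of stationary problems, under a growth condition. Jeon et al.\ \cite{JKPR} obtain well-posedness, free boundary regularity and optimal reflection for an investment model governed by a linear operator. Uniqueness under weak conditions at infinity is a separate line of research. For the heat equation, Tychonoff \cite{Ty} constructs nonzero solutions with zero initial data, T\"acklind \cite{Ta} finds the growth conditions that exclude them, and Widder \cite{Wi} shows that nonnegativity also excludes them. Solutions bounded from below are treated by Alvarez \cite{Al} for first order Hamilton--Jacobi equations, and by Barles et al.\ \cite{BQR} for viscous equations with a Hamiltonian that is coercive in the full gradient. Gladkov \cite{Gl} studies growing solutions of a one-dimensional diffusion equation with convection. These results do not cover the present equation. Its Hamiltonian involves only one of the two space derivatives, has an unbounded coefficient, and is coupled with a gradient constraint.

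The closest work is that of Chen, Dong, Huang and Liang \cite{CDHL}, who introduce the model. They take a quadratic abatement cost and a price drift $\mu$ above the discount rate $r$. They prove that the HJB equation has exactly one classical solution that is nonnegative, nondecreasing and convex in the excess emissions, and of polynomial growth \cite[Theorem 4.3]{CDHL}. For the associated obstacle problem they prove uniqueness among bounded monotone solutions \cite[Theorem 4.2]{CDHL}. Their verification theorem assumes that a reflecting strategy exists.

In this paper we allow a cost $ma^q/q$ with any $q>1$, and any $\mu,r\in\R$. As in \cite{CDHL}, the Hamiltonian is an even function of the marginal cost. We prove the following.
\begin{enumerate}
\item For every $q>1$, the value function is a classical solution and a reflecting strategy is optimal. There is no other nonnegative classical solution (Theorems \ref{thm:exist} and \ref{thm:u}).
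\item For $q>3/2$, the obstacle problem has exactly one solution, with no assumption of boundedness, growth, sign or monotonicity. The classical solutions of the HJB equation are exactly the sums of the value function and a solution of the Black--Scholes equation with zero terminal data (Theorems \ref{thm:v} and \ref{thm:u}).
\item For $1<q\le3/2$, the obstacle problem has a second solution. If also $\mu\le r$, this solution comes from a classical solution of the HJB equation, so the classification in item 2 fails (Theorem \ref{thm:non}).
\end{enumerate}
In particular, in the model of \cite{CDHL} the equation alone determines the marginal cost, the purchase boundary and the strategy. To our knowledge, the uniqueness statements are new even for $q=2$. The existence part uses established methods.

The main step is to show that every solution of the obstacle problem is monotone up to an additive constant. This estimate is in the spirit of the one-sided inequalities of Oleinik type for convection--diffusion equations (see \cite{EVZ}), and we localize it with barriers of Keller--Osserman type (see \cite{Br}). It leads to a Harnack inequality and then, when $q>3/2$, to a growth bound. When $q\le3/2$, a disturbance concentrated near a Cantor set of prices can instead travel in from infinity in arbitrarily short time.

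Section \ref{sec:pre} sets out the model and the maximum principles we need. Section \ref{sec:ex} constructs the solution and the optimal strategy. Section \ref{sec:un} contains the uniqueness theorems, and Section \ref{sec:non} the counterexample.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
Fix $\sigma,\nu,m,T>0$, $\mu,r\in\R$ and $q>1$. Let $W,Z$ be independent Brownian motions, with their augmented filtration. A strategy on $[t,T]$ consists of a progressively measurable abatement rate $a\ge0$ and cumulative purchases $b$. The process $b$ is adapted, right continuous and nondecreasing, with $b_{t-}=0$. The allowance price and the excess emissions follow
\[
dS_\theta=S_\theta(\mu\,d\theta+\sigma\,dW_\theta),\qquad dX_\theta=-a_\theta\,d\theta-db_\theta+\nu\,dZ_\theta,\qquad S_t=s,\quad X_{t-}=x.
\]
The value function is
\[
V(x,s,t)=\inf_{a,b}\E\Big[e^{-r(T-t)}S_TX_T^++\int_{[t,T]}e^{-r(\theta-t)}\Big(S_\theta\,db_\theta+\frac mq a_\theta^q\,d\theta\Big)\Big].
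\]

\noindent{\bf Notation.} We set $Q=\R^2\times(0,T]$ and
\begin{gather*}
\alpha=\frac q{q-1},\qquad n=q-1=\frac1{\alpha-1},\qquad k=\mu-r,\qquad \gamma=\mu+\frac{\sigma^2}2,\\
F(z)=\frac{|z|^\alpha}\alpha,\qquad \lambda(y)=\Big(\frac{e^y}m\Big)^{\alpha-1}.
\end{gather*}
Thus $q>3/2$ means $\alpha<3$. The letter $C$ denotes positive constants that may vary. Auxiliary symbols introduced in a proof are local to it.

\subsection{HJB Variational Inequality}
The HJB equation is $\max\{\mathcal M[\Phi],\Phi_x-s\}=0$ with $\Phi(x,s,T)=sx^+$, where
\[
\mathcal M[\Phi]=-\Phi_t-\frac{\sigma^2}2s^2\Phi_{ss}-\mu s\Phi_s+r\Phi-\frac{\nu^2}2\Phi_{xx}+m^{1-\alpha}F(\Phi_x).
\]
For $q=2$ this is the equation of \cite{CDHL}. As there, the last term is the Legendre transform of $m|a|^q/q$ over $a\in\R$. It agrees with the transform over $a\ge0$ where $\Phi_x\ge0$, but we do not assume this sign. Put
\begin{gather*}
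\cL_0=\partial_t-\frac{\sigma^2}2\partial_{yy}-\gamma\partial_y-k,\qquad \cL=\cL_0-\frac{\nu^2}2\partial_{xx},\\
\cA[u]=\cL u+\lambda F(u_x),\qquad \cB[v]=\cL v+\lambda F'(v)v_x.
\end{gather*}
The substitution $u(x,y,t)=e^{-y}\Phi(x,e^y,T-t)$ gives the equivalent problem
\begin{equation}\label{eq:u}
\max\{\cA[u],u_x-1\}=0\ \text{ in }Q,\qquad u(x,y,0)=x^+.
\end{equation}
The obstacle problem for the marginal cost $v=u_x$ is
\begin{equation}\label{eq:v}
\max\{\cB[v],v-1\}=0\ \text{ in }Q,\qquad v(x,y,0)=\one_{\{x>0\}}.
\end{equation}
Write $\cW$ for the class of functions that lie in $W^{2,1}_{p,\rm loc}$ for every $p<\infty$.

\begin{definition}\label{def}
A \emph{classical solution} of \eqref{eq:u} is a function $u\in C(\bar Q)\cap C^{2,1}(Q)$ that satisfies it pointwise. A \emph{solution} of \eqref{eq:v} is a function $v\in\cW(Q)$ that satisfies the equation a.e.\ and for which
\begin{equation}\label{eq:ic}
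\lim_{t\downarrow0}\int_0^xv(z,y,t)\,dz=x^+\quad\text{locally uniformly in }(x,y).
\end{equation}
\end{definition}

Both notions are purely local, and the solutions considered in \cite{CDHL} are solutions in this sense. Derivatives vanish a.e.\ on level sets, so a solution of \eqref{eq:v} has $\cB[v]=-k\one_{\{v=1\}}\le0$ a.e. Hence $w=1-v\ge0$ satisfies
\begin{equation}\label{eq:w}
\cL w-\lambda F'(w-1)w_x=-k\one_{\{w>0\}}\ge-k\quad\text{a.e.}
\end{equation}

\subsection{Maximum Principles}
We use interior $L^p$ and Schauder estimates and the weak and strong maximum principles freely \cite{LSU,Li}. Functions in $\cW$ have continuous spatial gradients and are locally $\frac12$-H\"older in time. A solution of \eqref{eq:v} is smooth where $v\notin\{0,1\}$. We also use two standard facts.
\begin{itemize}
\item[(F1)] Suppose that a function in $\cW$ satisfies a.e.\ a linear uniformly parabolic inequality with continuous coefficients and continuous right side. Then it satisfies the inequality in the viscosity sense, with test functions touching in backward cylinders \cite{CKS}.
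\item[(F2)] Let $z\ge0$ be a continuous weak solution of $\cL_0z\le K$ in $(y-\epsilon,y+\epsilon)\times(t-\epsilon^2,t]$, where $\epsilon\le1$ and $K\ge0$. Then $z(y,t)\le C(\epsilon^{-3}\iint z+\epsilon^2K)$, the integral being over this cylinder \cite[Chapter VI]{Li}.
\end{itemize}

\begin{lemma}\label{lem:PL}
Let $\cG=|x|+e^{A(1+y^2)}$ with $A>0$, and let $N\ge1$. Suppose that $z$ is continuous on $\R^2\times[t_0,t_1]$, that $z\le C\cG^N$, and that $z\le0$ at $t_0$. Suppose also that on $\{z>0\}$ it belongs to $\cW$ and satisfies $\cL z\le C\cG|z_x|$. Then $z\le0$.
\end{lemma}
\begin{proof}
For $0\le t-t_0\le1/\kappa$ put
\[
H=\exp\big(2NA(1+y^2)e^{\kappa(t-t_0)}\big),\qquad \Psi=e^{\kappa(t-t_0)}\big((1+x^2)^N+H\big).
\]
With constants independent of $\kappa$, we have $\cG^{2N}+\cG|\Psi_x|+|\Psi_{xx}|\le C\Psi$ and $|H_y|+|H_{yy}|\le C(1+y^2)H$. For large $\kappa$ it follows that $\cL_0H\ge0$ and that $\Psi$ is a strict supersolution of the inequality satisfied by $z$. For each $\epsilon>0$ we have $z<\epsilon\Psi$ at $t_0$ and outside a compact set, and (F1) excludes a first contact. Let $\epsilon\to0$ and repeat on successive time intervals.
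\end{proof}

\begin{lemma}[Comparison principle]\label{lem:comp}
Let $v_1,v_2\in\cW$ be bounded on $\R^2\times(t_0,T]$. Suppose that $\cB[v_1]\le\cB[v_2]$ a.e.\ on $\{v_1>v_2\}$ and that $(v_1-v_2)^+\to0$ in $L^1_{\rm loc}(\R^2)$ as $t\downarrow t_0$. Then $v_1\le v_2$.
\end{lemma}
\begin{proof}
By Kato's inequality, $z=(v_1-v_2)^+$ satisfies $\cL z+J_x\le0$ in distributions, where $J=\lambda(F(v_1)-F(v_2))\one_{\{v_1>v_2\}}$ and $|J|\le C\lambda z$. The weight $\omega=(1+x^2+\lambda^2+\lambda^{-2})^{-1}$ is integrable, and
\[
(1+\lambda)|\omega_x|+|\omega_y|+|\omega_{xx}|+|\omega_{yy}|\le C\omega.
\]
Test with $\omega\chi(j\omega)$, where $\chi\ge0$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$, and let $j\to\infty$. This gives $\frac d{dt}\int z\omega\le C\int z\omega$, so $z=0$.
\end{proof}

Any two solutions of the obstacle equation satisfy the differential hypothesis of Lemma \ref{lem:comp}, because $v_1>v_2$ forces $v_2<1$.

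\section{Existence of the Solution}\label{sec:ex}

\subsection{The Penalized Equation}
We use penalization, as in \cite{CDHL}. General initial data will be needed in Section \ref{sec:non}.

\begin{lemma}\label{lem:pen}
Let $0\le t_0<T$ and let $v_0\le1$ be bounded and measurable on $\R^2$. There is a bounded $v\in\cW$ such that $\max\{\cB[v],v-1\}=0$ a.e.\ for $t>t_0$ and $v(\cdot,t)\to v_0$ in $L^1_{\rm loc}$ as $t\downarrow t_0$. The convergence is locally uniform on any open set where $v_0$ is continuous.
\end{lemma}
\begin{proof}
Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $(-\infty,-1]$ and $\beta=k^+$ on $[0,\infty)$. Let $\lambda_\varepsilon,G_\varepsilon\in C_b^\infty(\R)$ converge locally uniformly to $\lambda,F'$. For $0<\varepsilon\le1$, the equation
\[
\cL v^\varepsilon+\lambda_\varepsilon G_\varepsilon(v^\varepsilon)v^\varepsilon_x+\beta\big((v^\varepsilon-1)/\varepsilon\big)=0
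\]
with mollified initial data has a bounded classical solution \cite[Chapter V]{LSU}. The maximum principle gives $-\|v_0\|_\infty e^{|k|t}\le v^\varepsilon\le1$. By the interior $L^p$ estimates, a subsequence converges locally uniformly and weakly in $W^{2,1}_{p,\rm loc}$ to some $v\le1$. In the limit $\cB[v]\le0$, with equality on $\{v<1\}$.

The convection term and its product with $v^\varepsilon$ are $x$-derivatives of functions that are locally bounded uniformly in $\varepsilon$. So for $0\le\phi\in C_c^\infty(\R^2)$,
\[
\Big|\frac d{dt}\int v^\varepsilon\phi\Big|\le C(\phi),\qquad \frac d{dt}\int(v^\varepsilon)^2\phi\le C(\phi).
\]
Hence $v(\cdot,t)\to v_0$ weakly, with $\limsup_{t\downarrow t_0}\int v^2\phi\le\int v_0^2\phi$. This gives convergence in $L^2_{\rm loc}$. The last assertion follows from the usual quadratic barriers, since the drift and the penalty are locally bounded uniformly in $\varepsilon$.
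\end{proof}

If such a solution also satisfies $|v|\le Ce^x$, then $u=\int_{-\infty}^xv\,dz$ satisfies
\begin{equation}\label{eq:prim}
\cA[u]=-k^+\,\big|\{z<x:\ v(z,y,t)=1\}\big|.
\end{equation}
Indeed, the two sides have the same distributional $x$-derivative, and their translates tend to zero as $x\to-\infty$. In particular $u\in\cW$.

\subsection{The Free Boundary and the Value Function}
Let $v^*$ be the solution given by Lemma \ref{lem:pen} for $t_0=0$ and $v_0=\one_{\{x>0\}}$. It solves \eqref{eq:v}, and we may regard it as defined beyond time $T$. Set
\[
g(y,t)=\inf\{x:v^*(x,y,t)=1\},\qquad \bar u(x,t)=e^{kt}\,\E(x+\nu Z_t)^+,\qquad \bar v=\bar u_x.
\]

\begin{lemma}\label{lem:prop}
In $Q$ we have $0<v^*\le\bar v$ and $v^*_x\ge0$, with $v_x^*>0$ on $\{v^*<1\}$. If $k\le0$, then $g\equiv+\infty$.
\end{lemma}
\begin{proof}
Since $\cB[\bar v]\ge0$, Lemma \ref{lem:comp} gives $0\le v^*\le\bar v<e^{kt}$. Comparison with translates gives $v_x^*\ge0$, and the strong maximum principle gives $v^*>0$. Suppose that $v_x^*=0$ at a point where $v^*<1$. The strong maximum principle for the differentiated equation then makes $v^*$ a positive constant on the half-line to the left of that point. This contradicts $v^*\le\bar v$.
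\end{proof}

The next proof is a finite difference version of a classical argument for obstacle problems (see \cite{Ca}).

\begin{lemma}\label{lem:fb}
If $k>0$, then $g$ is finite on $\R\times(0,T]$, locally Lipschitz in $y$ and locally $\frac12$-H\"older in $t$.
\end{lemma}
\begin{proof}
Write $w=1-v^*$ and $B=\lambda(v^*)^{\alpha-1}$. Then $\cL w+Bw_x\ge-k$, with equality on $\{w>0\}$. Let $(y_0,t_0)$ range over a compact set, and fix $\rho\in(0,1)$ with $2\rho^2\le t_0$ on that set. For $P_0=(x_0,y_0,t_0)$ put
\[
\chi=(x-x_0)^2+(y-y_0)^2+t_0-t,\qquad O=\{t\le t_0,\ \chi\le\rho^2\}.
\]
Choose $\eta>0$, independent of $P_0$, such that $\eta(|\cL\chi|+\lambda(y_0+2)|\chi_x|)\le k/2$ on $O$.

As $j\to\infty$, the translates $v^*(x+j,y,t)$ increase locally uniformly to a bounded solution with initial value $1$. By Lemma \ref{lem:comp} the limit is $1$. Thus $w\le\eta\rho^2$ on $O$ when $x_0$ is large. The function $w-\eta\chi$ is a strict subsolution where it is positive, so the maximum principle gives $w(P_0)=0$. Together with $v^*\le\bar v$, this shows that $g$ is locally bounded.

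Now take $x_0=g(y_0,t_0)$. For small $h=|y'|+|t'|^{1/2}$, let a tilde denote evaluation at $(x+Kh,y+y',t+t')$. Consider
\[
H=\tilde w-(1-Ah)w-Ah\eta\chi\quad\text{on }O\cap\{w\le\delta\},
\]
where $\delta\le1/2$, $Ah<1$ and $Kh\le1$. Where $H>0$ we have $\tilde w>0$ and $w-\tilde w\le Ah\delta$, so $\tilde B-B\le Ch(1+A\delta)$. Since $0\le-w_x\le C$,
\[
\cL H+\tilde BH_x\le-\tfrac12kAh+Ch(1+A\delta)\quad\text{on }\{H>0\}.
\]
On $\{\chi=\rho^2\}$ we have $H\le h(C+A\delta-A\eta\rho^2)$. Fix $\delta$ small and then $A$ large, so that both right sides are negative. On $\{w=\delta\}$, Lemma \ref{lem:prop} and compactness give $H\le h(C+A\delta-c_\delta K)$ with $c_\delta>0$, provided $Kh$ is small. This is negative for large $K$.

For small $h$ we conclude that $H(P_0)\le0$, that is, $\tilde w(P_0)=0$. Hence $g(y_0+y',t_0+t')\le g(y_0,t_0)+Kh$.
\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
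For every $q>1$, the function $u^*=\int_{-\infty}^xv^*\,dz$ is a classical solution of \eqref{eq:u} with $0\le u^*\le\bar u$, and $V(x,s,t)=s\,u^*(x,\log s,T-t)$. For $t<T$ an optimal strategy is given on $[t,T)$ by
\begin{equation}\label{eq:opt}
\begin{aligned}
a^*_\theta&=\big(V_x(X^*_\theta,S_\theta,\theta)/m\big)^{\alpha-1},\\
b^*_\theta&=\sup_{t\le\tau\le\theta}\Big(x-\int_t^\tau a^*+\nu(Z_\tau-Z_t)-g(\log S_\tau,T-\tau)\Big)^+,
\end{aligned}
\end{equation}
and by $b_T^*=b_{T-}^*$, where $X^*$ is the corresponding state.
\end{theorem}
\begin{proof}
By \eqref{eq:prim}, $\cA[u^*]=-k^+(x-g)^+$. This function and $\lambda F(v^*)$ are locally H\"older, so $u^*\in C^{2,1}(Q)$ and the equation in \eqref{eq:u} holds. The initial condition and the bounds follow from Lemmas \ref{lem:pen} and \ref{lem:prop}.

Let $\Phi=s\,u^*(x,\log s,T-t)$. Then $\mathcal M[\Phi]\le0$, $0\le\Phi_x\le s$, and $a\Phi_x-\frac mqa^q\le m^{1-\alpha}F(\Phi_x)$ for $a\ge0$. Along any strategy,
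\[
0\le\Phi(X_\theta,S_\theta,\theta)\le C\big(\sup S\big)\big(1+|x|+\sup|Z-Z_t|\big),
\]
and the right side is integrable. For a strategy of finite cost and $\tau<T$, It\^o's formula and localization therefore give
\begin{equation}\label{eq:ito}
\Phi(x,s,t)\le\E\Big[e^{-r(\tau-t)}\Phi(X_\tau,S_\tau,\tau)+\int_{[t,\tau]}e^{-r(\theta-t)}\Big(S\,db+\frac mqa^q\,d\theta\Big)\Big].
\end{equation}
Let $\tau\uparrow T$ and use $X_{T-}^+\le X_T^++b_T-b_{T-}$. This gives $\Phi\le V$.

Along each path of $(S,Z)$, the feedback in \eqref{eq:opt} is bounded. Before time $T$ it is locally Lipschitz in $x$, since $v^*>0$. The running supremum is Lipschitz in the uniform norm. Picard iteration thus gives an adapted solution of \eqref{eq:opt} on $[t,T)$. By Lemma \ref{lem:fb} it is continuous, apart from a possible initial jump through the region $\Phi_x=s$. The state stays in $\{x\le g\}$, where $\mathcal M[\Phi]=0$, and $b^*$ increases only where $\Phi_x=s$. So \eqref{eq:ito} is an equality for this strategy. Letting $\tau\uparrow T$ shows that $b_{T-}^*$ is finite and that the cost equals $\Phi$.
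\end{proof}

\section{Uniqueness for the Variational Inequality}\label{sec:un}

\subsection{Reduction to the Obstacle Problem}

\begin{lemma}\label{lem:red}
If $u$ is a classical solution of \eqref{eq:u}, then $v=u_x$ solves \eqref{eq:v}.
\end{lemma}
\begin{proof}
Condition \eqref{eq:ic} is immediate. The function $f=\cA[u]\le0$ is continuous. On the relatively open set $\{f<0\}$ we have $u_x=1$, and hence $f_x=-k$. So $f$ is Lipschitz in $x$, with $f_x=-k\one_{\{f<0\}}$ a.e. The distribution $\cL v=f_x-\lambda F'(v)v_x$ is then locally bounded. Therefore $v\in\cW$ and $\cB[v]=-k\one_{\{f<0\}}$. This proves the lemma if $k\ge0$.

If $k<0$, then $w=1-v\ge0$ satisfies $\cL w+\lambda F'(v)w_x=-k\one_{\{f=0\}}\ge0$. The strong maximum principle and \eqref{eq:ic} give $w>0$. Hence $f\equiv0$ and $\cB[v]=0$.
\end{proof}

In the remaining lemmas of this section, $v$ is an arbitrary solution of \eqref{eq:v} and $w=1-v$. When the variable $x$ is doubled, we write $w_i=w(x_i,y,t)$. The first estimate uses the doubling method of Kruzhkov and of Ishii and Lions \cite{IL}.

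\begin{lemma}\label{lem:init}
As $t\downarrow0$, we have $(w-1)^+\to0$ locally uniformly and $v\to\one_{\{x>0\}}$ in $L^1_{\rm loc}$.
\end{lemma}
\begin{proof}
For $0\le d:=x_2-x_1\le1$ let $D=\int_{x_1}^{x_2}w\,dx$. By \eqref{eq:w},
\[
\cL_0D-\frac{\nu^2}2(D_{x_1x_1}+D_{x_2x_2})\le\lambda F(D_{x_2}-1)+|k|.
\]
Let $(x_0,y_0)$ lie in a fixed compact set and let $\epsilon,\delta\in(0,1)$. On the set where $0\le d\le\delta$ and $\chi:=(x_1-x_0)^2+(y-y_0)^2\le1$, put
\[
\psi=(1+2\epsilon)d-\epsilon d^2/\delta+\chi.
\]
By \eqref{eq:ic}, $D\le d+o(1)$ uniformly as $t\downarrow0$. So $\limsup_{t\downarrow0}\max(D-\psi)\le0$. Moreover, there is $t_*>0$, independent of $(x_0,y_0)$, such that $D\le d+\epsilon\delta$ for $t\le t_*$. For these times $D\le\psi$ on the lateral boundary.

At a positive maximum of $D-\psi$, (F1) would give $2\nu^2\epsilon/\delta\le C$, with $C$ independent of $\epsilon$ and $\delta$. For small $\delta$ this is false, so $D\le\psi$. Take $(x_1,y)=(x_0,y_0)$ and let $d\to0$. Then $w(x_0,y_0,t)\le1+2\epsilon$ for $t\le t_*$.

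Thus $-o(1)\le v\le1$ locally. With \eqref{eq:ic}, this gives the convergence in $L^1_{\rm loc}$.
\end{proof}

\subsection{A One-Sided Estimate}

\begin{lemma}\label{lem:mono}
For every $q>1$ there is $C_0$, depending only on the parameters of the model, such that
\[
w(x_1,y,t)\le w(x_2,y,t)+C_0\qquad\text{for }x_1\le x_2,\ y\in\R,\ 0<t\le T.
\]
\end{lemma}
\begin{proof}
Fix $R,Y\ge1$. For $-R<x_1\le x_2<R$ and $|y|<Y$ set
\begin{gather*}
\rho_i=R-x_i,\qquad d=\frac{Y^2-y^2}Y,\qquad \theta=(n+1)\max\{1,n\},\qquad \Lambda=\Big(\frac{\rho_2}{\rho_1}\Big)^\theta\le1,\\
\Pi=e^{\kappa t}\Big[2+Ae^{-y}\big(\rho_2^{-n}+(R+x_1)^{-n}+R^nd^{-2n}\big)\Big].
\end{gather*}
We claim that
\begin{equation}\label{eq:claim}
\Lambda w_1<w_2+\Pi
\end{equation}
when $A$ and $\kappa$ are large, independently of $R$, $Y$ and $w$. Letting $Y\to\infty$ and then $R\to\infty$ will prove the lemma with $C_0=2e^{\kappa T}$.

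By Lemma \ref{lem:init}, $w$ is bounded on $[-R,R]\times[-Y,Y]\times(0,T]$, and \eqref{eq:claim} holds for small $t$. It also holds on $x_1=x_2$, and near the rest of the lateral boundary, where $\Pi\to\infty$. If it fails, there is therefore a first time at which equality holds at an interior point. At that point put $\Sigma=\Lambda w_1=w_2+\Pi$. Then $w_1\ge w_2+2$, so $w$ is smooth near $(x_1,y,t)$.

\emph{Step 1: the inequality at the contact point.} Subscripts on $\Pi$ denote derivatives in $x_1,x_2$. Note that $\Pi_1<0<\Pi_2\le n\Pi/\rho_2$. As a function of $x_1$, the expression $(w_2+\Pi)/\Lambda$ touches $w$ from above. Hence
\[
\Lambda w_x(x_1)=-|\Pi_1|-\frac{\theta\Sigma}{\rho_1},\qquad
\Lambda w_{xx}(x_1)\le\Pi_{11}+\frac{2\theta|\Pi_1|}{\rho_1}+\frac{\theta(\theta-1)\Sigma}{\rho_1^2}.
\]
As a function of $(x_2,y,t)$, the expression $\phi=\Lambda w_1-\Pi$ touches $w$ from below, and
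\[
\phi_{x_2}=-\Pi_2-\frac{\theta\Sigma}{\rho_2},\qquad \phi_{x_2x_2}=-\Pi_{22}+\frac{\theta(\theta-1)\Sigma}{\rho_2^2}.
\]
Use \eqref{eq:w} at $x_2$ with the test function $\phi$, by (F1), and use it as an equality at $x_1$. Since $\rho_2\le\rho_1$, the terms containing $\theta(\theta-1)$ can be dropped. We obtain
\begin{equation}\label{eq:touch}
\cL_0\Pi+\lambda J\le\frac{\nu^2}2\Big(\Pi_{11}+\Pi_{22}+\frac{2\theta|\Pi_1|}{\rho_2}\Big)+|k|,
\end{equation}
where
\[
J=F'(w_1-1)\Big(|\Pi_1|+\frac{\theta\Sigma}{\rho_1}\Big)-F'(w_2-1)\Big(\Pi_2+\frac{\theta\Sigma}{\rho_2}\Big).
\]

\emph{Step 2: the convection term.} Let $\omega=(1-1/w_1)^{\alpha-1}\ge2^{1-\alpha}$. As $\theta(\alpha-1)\ge1$ and $0\le w_2\le w_1$,
\[
F'(w_1-1)=\omega w_1^{\alpha-1}\ge\omega\Sigma^{\alpha-1}\frac{\rho_1}{\rho_2},\qquad F'(w_2-1)\le\omega w_2^{\alpha-1}.
\]
The inequality $1-z^{\alpha-1}\ge\min\{1,\alpha-1\}(1-z)$ on $[0,1]$ and the choice of $\theta$ give
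\[
\theta\Sigma\big(\Sigma^{\alpha-1}-w_2^{\alpha-1}\big)\ge(n+1)\Sigma^{\alpha-1}\Pi.
\]
With $P=|\Pi_1|+\Pi/\rho_2$, it follows that $J\ge\omega\Sigma^{\alpha-1}P\ge2^{1-\alpha}\Pi^{\alpha-1}P$.

\emph{Step 3: the choice of constants.} Let $K=\max\{\rho_2^{-1},(R+x_1)^{-1},Rd^{-2}\}$. The definitions of $\Pi$ and $\lambda$ give $\lambda\Pi^{\alpha-1}\ge(A/m)^{\alpha-1}K$. The right side of \eqref{eq:touch} is at most $CKP+|k|$. Since $|d'|\le2$, $|d''|\le2/d$ and $\rho_2\le2R$,
\[
\cL_0\Pi\ge(\kappa-C)\Pi-C\Pi d^{-2}\ge(\kappa-C)\Pi-CKP.
\]
These constants do not depend on $A,\kappa,R,Y$. Thus \eqref{eq:touch} implies
\[
(\kappa-C)\Pi+\Big[\Big(\frac A{2m}\Big)^{\alpha-1}-C\Big]KP\le|k|,
\]
which is false for large $A$ and $\kappa$.
\end{proof}

\subsection{Growth Estimates for $q>3/2$}
Let $\zeta$ be the multiple of $(1-\xi^2)_+^3$ with integral $1$. It is even, nonincreasing on $[0,1]$, and satisfies $\zeta''\ge-C\zeta$. For a window of half-length $l$ whose centre $\bar x(t)$ has constant velocity $-c\le0$, put
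\[
M(y,t)=\int w(\bar x(t)+l\xi,y,t)\,\zeta(\xi)\,d\xi,\qquad f(w)=\lambda F(w-1)-cw.
\]
Integration by parts in \eqref{eq:w} gives
\begin{equation}\label{eq:M}
\cL_0M=\frac{\nu^2}{2l^2}\int w\zeta''\,d\xi-\frac1l\int f(w)\zeta'\,d\xi-k\int\one_{\{w>0\}}\zeta\,d\xi.
\end{equation}
The height at which the convection speed is about $L$ is
\[
N_L(y)=(L/\lambda(y))^n=mL^ne^{-y}.
\]

\begin{lemma}[Harnack inequality]\label{lem:har}
Let $q>3/2$ and $\tau_0>0$. Suppose that $0<t_1\le t_2-\tau_0$, $t_2\le T$, $y_1,y_2\in\R$, $L\ge1$, and $N_*:=N_L(\max\{y_1,y_2\}+3)\ge1$. Then
\begin{equation}\label{eq:har}
\min\Big\{\int_{y_1-2}^{y_1+2}w(L,y,t_1)\,dy,\ N_*^2\Big\}\le Ce^{C(y_1-y_2)^2}\big(w(0,y_2,t_2)+N_L(y_2)\big),
\end{equation}
where $C$ depends only on $\tau_0$ and the parameters of the model.
\end{lemma}
\begin{proof}
Work on $I=(\min\{y_1,y_2\}-3,\max\{y_1,y_2\}+3)$, where $N_L\ge N_*\ge1$ and $\lambda\le L$. Take $l=L$ and move the window from $[L,3L]$ at time $t_1$ to $[-2L,0]$ at time $t_2$. Then $c\le3L/\tau_0$. Put $\tilde M=M+N_L\ge1$. By Lemma \ref{lem:mono},
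\begin{equation}\label{eq:ends}
w(L,y,t_1)\le C\tilde M(y,t_1),\qquad \tilde M(y_2,t_2)\le w(0,y_2,t_2)+CN_L(y_2).
\end{equation}

For $0<\xi<1$ write $w_\pm=w(\bar x\pm L\xi,y,t)$, so that
\[
-\int f(w)\zeta'\,d\xi=\int_0^1\big(f(w_+)-f(w_-)\big)|\zeta'|\,d\xi.
\]
If $w_+\ge w_-$, convexity gives
\[
f(w_+)-f(w_-)\ge f(w_+-w_-)-f(0)\ge-c-\frac{c^q\lambda^{-n}}q-\frac\lambda\alpha\ge-CLN_L.
\]
If $w_+<w_-$, Lemma \ref{lem:mono} gives $w_--w_+\le C_0$ and $w_-\le2M+C_0$. In that case $f(w_+)-f(w_-)\ge-C\lambda\tilde M^{\alpha-1}$.

Let $\delta=(\alpha-1)/2\in(0,1)$. Then $\alpha-1\le1+\delta$ and $\lambda/L\le N_*^{-2\delta}$. Since $|\cL_0N_L|\le CN_L$, equation \eqref{eq:M} yields
\begin{equation}\label{eq:abs}
\cL_0\tilde M+C\tilde M+CN_*^{-2\delta}\tilde M^{1+\delta}\ge0\quad\text{in }I\times(t_1,t_2].
\end{equation}

Let $\mathfrak m=\min\{\int_{y_1-2}^{y_1+2}\tilde M(y,t_1)\,dy,N_*^2\}$. Let $H$ solve $\cL_0H=0$ in $I\times(t_1,t_2]$ with zero lateral data. As its initial value take the multiple of $\tilde M(\cdot,t_1)\one_{\{|y-y_1|<2\}}$ with integral $\mathfrak m$. The Dirichlet heat kernel bounds give
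\[
H\le C\mathfrak m\,(t-t_1)^{-1/2},\qquad H(y_2,t_2)\ge C^{-1}e^{-C(y_1-y_2)^2}\mathfrak m.
\]
The lower bound is uniform in $I$, because a Brownian bridge of duration at most $T$ stays within distance $1$ of its chord with probability bounded below.

Since $\mathfrak m\le N_*^2$, we have $N_*^{-2\delta}H^\delta\le C(t-t_1)^{-\delta/2}$. So for a large constant $C'$, the function $H\exp(-C'(t-t_1)^{1-\delta/2})$ is a subsolution of the equation in \eqref{eq:abs}. Comparison gives $H(y_2,t_2)\le C\tilde M(y_2,t_2)$. Now \eqref{eq:har} follows from \eqref{eq:ends}.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $q>3/2$ and $0<T'<T$. There are constants $A,C$, possibly depending on $v$ and $T'$, such that
\[
\lambda(y)\,w(x,y,t)^{\alpha-1}\le C\big(|x|+e^{A(1+y^2)}\big)\quad\text{in }\R^2\times(0,T'].
\]
\end{lemma}
\begin{proof}
Put $T_1=(T+T')/2$ and $\tau_0=(T-T')/2$, and fix $y_0$. All constants below are independent of $y_0$ and $L$.

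\emph{Step 1: a bound at $x=0$.} Apply \eqref{eq:har} with $(y_1,t_1)=(y_0,T_1)$, $(y_2,t_2)=(0,T)$ and $mL^n=e^{A_0(1+y_0^2)}$. Here $N_*^2\ge e^{2A_0(1+y_0^2)-2|y_0|-6}$. For large $A_0$ this exceeds the right side of \eqref{eq:har}, so the minimum on the left is the integral. By Lemma \ref{lem:mono} there are then a constant $A_1$ and a point $\hat y$ with
\[
|\hat y-y_0|\le2,\qquad w(0,\hat y,T_1)\le e^{A_1(1+y_0^2)}.
\]

\emph{Step 2: an integral bound.} Let $L\ge e^{A(1+y_0^2)}$ and $N=N_L(y_0)$. For large $A$ we have $N\ge e^{A_1(1+y_0^2)}\ge1$. Apply \eqref{eq:har} with $(y_1,t_1)=(y_0,t)$, where $t\le T'$, and with $(y_2,t_2)=(\hat y,T_1)$. The right side is at most $CN$, while $N_*^2\ge e^{-10}N^2$. After increasing $A$, the minimum is again the integral. Thus
\begin{equation}\label{eq:L1}
\int_{y_0-2}^{y_0+2}w(L,y,t)\,dy\le CN,\qquad 0<t\le T'.
\end{equation}

\emph{Step 3: a pointwise bound.} For $\frac12\le\rho\le1$ let
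\[
\Sigma(\rho)=1+\sup\{w(x,y,t)/N:\ x\le\rho L,\ |y-y_0|\le\rho,\ 0<t\le T'\}.
\]
This is finite by Lemmas \ref{lem:init} and \ref{lem:mono}. Let $\rho<\rho'\le1$ and $h=\rho'-\rho$. Take the fixed window $[\rho L,\rho'L]$, with $c=0$, and put $z=M/N$. Lemma \ref{lem:mono} and \eqref{eq:L1} give
\[
w/N\le z+C_0\ \text{ for }x\le\rho L,\qquad \int_{y_0-2}^{y_0+2}z\,dy\le C.
\]
For $|y-y_0|\le\rho'$ we have $\lambda N^{\alpha-1}\le CL$, so \eqref{eq:M} gives $\cL_0z\le Ch^{-2}\Sigma(\rho')^\alpha$ there. By Lemma \ref{lem:init}, $(z-2)^+$ vanishes for small $t$. Its extension by zero to $t\le0$ satisfies an inequality of the same form. Apply (F2) to it with $\epsilon=h\Sigma(\rho')^{-\alpha/3}\le h$:
\[
\Sigma(\rho)\le C\big(\epsilon^{-1}+\epsilon^2h^{-2}\Sigma(\rho')^\alpha\big)\le\frac C{\rho'-\rho}\,\Sigma(\rho')^{\alpha/3}.
\]
Iterate along $\rho_j=1-2^{-j-1}$. Since $\alpha<3$ and $\Sigma(1)<\infty$,
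\[
\log\Sigma(\tfrac12)\le\sum_{j\ge0}(\alpha/3)^j\log(C2^{j+2})\le C.
\]
So $w(x,y_0,t)\le CN_L(y_0)$ for $x\le L/2$. Choose $L=2|x|+e^{A(1+y_0^2)}$.
\end{proof}

\subsection{The Uniqueness Theorems}

\begin{theorem}[Uniqueness of $v$]\label{thm:v}
If $q>3/2$, then $v^*$ is the only solution of \eqref{eq:v} in the sense of Definition \ref{def}.
\end{theorem}
\begin{proof}
Let $v$ be a solution and $z=(-v)^+=(w-1)^+$. By Lemma \ref{lem:init}, $z$ extends continuously by zero to $t=0$. On $\{z>0\}$ it satisfies $\cL z=\lambda z^{\alpha-1}z_x$. By Lemma \ref{lem:growth}, for $t\le T'<T$ we have $\lambda z^{\alpha-1}\le C\cG$ and $z\le Ce^{-y}\cG^n\le C\cG^{n+1}$. Lemma \ref{lem:PL} gives $z=0$. As $T'$ is arbitrary, $0\le v\le1$ in $Q$. Lemmas \ref{lem:init} and \ref{lem:comp} now give $v=v^*$.
\end{proof}

Let $\mathcal H$ be the space of functions $h\in C(\R\times[0,T])\cap C^{2,1}(\R\times(0,T])$ with $\cL_0h=0$ and $h(\cdot,0)=0$. In the original variables these are the solutions of the Black--Scholes equation, with drift $\mu$ and discount rate $r$, that vanish at maturity. The substitution
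\begin{equation}\label{eq:heat}
h=e^{-\gamma y/\sigma^2+(k-\gamma^2/(2\sigma^2))t}\,\tilde h
\end{equation}
turns $\cL_0h=0$ into the heat equation. Tychonoff's example \cite{Ty} shows that $\mathcal H\ne\{0\}$. Widder's theorem \cite{Wi} states that a nonnegative solution of the heat equation in a strip, continuous up to the initial line and zero there, vanishes identically. So $0$ is the only nonnegative element of $\mathcal H$.

\begin{theorem}[Uniqueness of $u$]\label{thm:u}
Let $\mu,r\in\R$.
\begin{enumerate}
\item[(i)] For every $q>1$, $u^*$ is the only nonnegative classical solution of \eqref{eq:u}.
\item[(ii)] If $q>3/2$, the classical solutions of \eqref{eq:u} are exactly the functions $u^*(x,y,t)+h(y,t)$ with $h\in\mathcal H$. In particular, they all have the free boundary $g$ and yield the optimal strategy \eqref{eq:opt}.
\end{enumerate}
\end{theorem}
\begin{proof}
Each $u^*+h$ with $h\in\mathcal H$ is a classical solution. Conversely, let $u$ be a classical solution. By Lemma \ref{lem:red}, $v=u_x$ solves \eqref{eq:v}. If $q>3/2$, then $v=v^*$ by Theorem \ref{thm:v}.

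Suppose instead that $u\ge0$, with any $q>1$. Then $\limsup_{x\to\infty}v\ge0$ for each $(y,t)$, so Lemma \ref{lem:mono} gives $-C_0\le v\le1$. Again $v=v^*$, by Lemmas \ref{lem:init} and \ref{lem:comp}.

In both cases $h=u-u^*$ is independent of $x$. Evaluating both equations at a point with $x<g(y,t)$ gives $\cL_0h=0$, so $h\in\mathcal H$. If $u\ge0$, letting $x\to-\infty$ gives $h\ge0$, and hence $h=0$.
\end{proof}

It follows that a growth condition is needed at only one value of $x$, and that the admissible growth can be found exactly.

\begin{corollary}
Let $q>3/2$ and let $\omega\ge1$ be continuous and nondecreasing on $[0,\infty)$. Consider the classical solutions of \eqref{eq:u} for which $|u(0,y,t)|\le Ce^{|y|\omega(|y|)}$ with some $C$. Then $u^*$ is the only such solution if and only if $\int_1^\infty d\rho/\omega(\rho)=\infty$.
\end{corollary}
\begin{proof}
The function $u^*(0,\cdot,\cdot)$ is bounded. By Theorem \ref{thm:u}, the question is therefore whether a nonzero $h\in\mathcal H$ obeys the bound. T\"acklind's theorem \cite{Ta} states that this bound defines a uniqueness class for the heat equation exactly when the integral diverges. To account for the factor in \eqref{eq:heat}, apply it with $\omega+|\gamma|/\sigma^2$ in the divergent case. In the convergent case $\omega\to\infty$, and we apply it with $\omega/2$.
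\end{proof}

\section{Nonuniqueness for $1<q\le3/2$}\label{sec:non}
In this section $\alpha\ge3$, so $0<n\le\frac12$. We perturb $v^*$ by a front that arrives from $x=+\infty$. Its height will be a solution $\Theta(y,t)$ of $\cL_0\Theta=0$. We choose $\Theta$ so that the distance travelled by the front diverges as $t\downarrow0$, while the fluctuations of that distance stay bounded.

Put $\ell(t)=\log(eT/t)\ge1$. For a probability measure $\pi$ on $\R$, let $Y_t=Y_0-\gamma t+\sigma B_t$, where $Y_0$ has law $\pi$ and $B$ is an independent Brownian motion. Let $\Theta(\cdot,t)$ be $e^{kt}$ times the density of $Y_t$. Then $\Theta>0$ and $\cL_0\Theta=0$.

\begin{lemma}\label{lem:cantor}
There is a measure $\pi$ with compact support $\cK$ such that, for $0<t\le T$,
\begin{gather*}
\Theta(y,t)\le C\min\big\{(t\ell(t))^{-n},\ t^{-1/2}e^{-\dist(y,\cK)^2/(Ct)}\big\}\quad\text{for all }y,\\
\Theta(y,t)\ge C^{-1}(t\ell(t))^{-n}\quad\text{if }\dist(y,\cK)\le\sqrt t.
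\end{gather*}
\end{lemma}
\begin{proof}
The function $\varphi(\rho)=\rho^{1-2n}|\log\rho|^{-n}$ is increasing on $(0,1)$. As $\rho\to0$ it tends to $0$, and $\varphi(\rho/2)/\varphi(\rho)\to2^{2n-1}>\frac12$. For small $\rho_0$, the numbers $\rho_j$ defined by $\varphi(\rho_j)=2^{-j}\varphi(\rho_0)$ therefore satisfy $\rho_{j+1}<\rho_j/2$.

Starting from $[0,\rho_0]$, replace each interval of length $\rho_j$ by its two end intervals of length $\rho_{j+1}$. Let $\cK$ be the resulting Cantor set, and let $\pi$ give mass $2^{-j}$ to each interval of generation $j$. If $\rho_{j+1}\le\rho<\rho_j$, then $[y-\rho,y+\rho]$ meets at most four intervals of generation $j$. If $y\in\cK$, it also contains one of generation $j+1$. Its mass is thus at most $C\varphi(\rho)$, and at least $\varphi(\rho)/C$ when $y\in\cK$.

For small $t$ the quantity $\varphi(\sqrt t)/\sqrt t$ is comparable to $(t\ell(t))^{-n}$. The bounds follow by summing the Gaussian kernel over intervals of length $\sqrt t$. For $t$ bounded away from $0$ they are immediate.
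\end{proof}

Define the speed and the position of the front by
\[
c=\frac{\lambda\Theta^{\alpha-1}}\alpha,\qquad R(y,t)=\E\Big[\int_t^Tc(Y_\tau,\tau)\,d\tau\ \Big|\ Y_t=y\Big]\ge0.
\]
Lemma \ref{lem:cantor} and the bound $\int\lambda\Theta\,dy\le C$ give
\begin{equation}\label{eq:c}
c\le\frac C{t\ell(t)},\qquad \int_\R c\,dy\le C\sup_y\Theta^{\alpha-2}\le Ct^{n-1}.
\end{equation}
For $0<\varepsilon\le t\le T$ let
\[
M^\varepsilon_t=R(Y_t,t)-R(Y_\varepsilon,\varepsilon)+\int_\varepsilon^tc(Y_\tau,\tau)\,d\tau.
\]

\begin{lemma}\label{lem:front}
If $y_0\in\cK$, then $R(y,t)\to\infty$ as $(y,t)\to(y_0,0)$. Moreover, with $C$ independent of $\varepsilon$,
\[
|R_y(y,t)|\le\frac C{\sqrt t\,\ell(t)},\qquad \E\,e^{\theta M_t^\varepsilon}\le e^{C\theta^2/\ell(t)}\quad(\theta\in\R).
\]
\end{lemma}
\begin{proof}
By Fatou's lemma and the lower bound in Lemma \ref{lem:cantor}, the lower limit of $R$ at $(y_0,0)$ is at least
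\[
\int_0^T\E\,c(y_0-\gamma\tau+\sigma B_\tau,\tau)\,d\tau\ge\frac1C\int_0^T\frac{d\tau}{\tau\ell(\tau)}=\infty.
\]
For $\tau\ge t$ we have $\ell(t)/\ell(\tau)\le1+\log(\tau/t)$. Differentiating the Gaussian kernel therefore gives
\[
|R_y|\le C\int_t^T\frac{d\tau}{\sqrt{\tau-t}\;\tau\ell(\tau)}\le\frac C{\sqrt t\,\ell(t)}\int_1^\infty\frac{1+\log\rho}{\rho\sqrt{\rho-1}}\,d\rho.
\]
By It\^o's formula, $M_t^\varepsilon=\sigma\int_\varepsilon^tR_y\,dB$. Its quadratic variation is at most $C\int_0^td\tau/(\tau\ell(\tau)^2)=C/\ell(t)$, which gives the exponential bound.
\end{proof}

\begin{theorem}[Nonuniqueness]\label{thm:non}
Let $1<q\le3/2$ and $\mu,r\in\R$. Problem \eqref{eq:v} has a solution $v$, in the sense of Definition \ref{def}, that takes negative values at every sufficiently small positive time. In particular $v\ne v^*$. If $\mu\le r$, then $v=u_x$ for a classical solution $u$ of \eqref{eq:u}, and $u-u^*\notin\mathcal H$.
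\end{theorem}
\begin{proof}
\emph{Step 1: approximation.} Let $v_\varepsilon$ be given by Lemma \ref{lem:pen} for $t_0=\varepsilon$ and the continuous datum
\[
v^*(x,y,\varepsilon)-\Theta(y,\varepsilon)\min\{(x-R(y,\varepsilon))^+,1\}.
\]
Since $\cB[-\Theta]=0$, Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:sand}
-\Theta\le v_\varepsilon\le v^*.
\end{equation}
On $\{v_\varepsilon<0\}$ the drift $\lambda|v_\varepsilon|^{\alpha-1}$ is at most $\alpha c\le C(\varepsilon)$, and the datum is nonnegative for $x\le0$. Lemma \ref{lem:PL}, applied to $-v_\varepsilon-Ke^{x+Kt}$ with $K=K(\varepsilon)$ large, gives $-v_\varepsilon\le C(\varepsilon)e^x$. Also $v^*\le\bar v\le Ce^x$. So $u_\varepsilon=\int_{-\infty}^xv_\varepsilon\,dz$ is well defined and continuous for $t\ge\varepsilon$. By \eqref{eq:prim} and \eqref{eq:sand},
\[
\cA[u^*]\le\cA[u_\varepsilon]\le0.
\]

Let $U_\varepsilon=u^*-u_\varepsilon\ge0$. Then
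\begin{equation}\label{eq:U}
\cL U_\varepsilon\le\lambda\big(F(v_\varepsilon)-F(v^*)\big)\le c\,(v^*-v_\varepsilon)=c\,\partial_xU_\varepsilon.
\end{equation}
Indeed, the second expression is nonpositive where $v_\varepsilon\ge0$, and by \eqref{eq:sand} it is at most $c|v_\varepsilon|$ where $v_\varepsilon<0$. At time $\varepsilon$,
\begin{equation}\label{eq:U0}
\Theta\,(x-R-1)\le U_\varepsilon\le\Theta\,(x-R)^+.
\end{equation}

\emph{Step 2: a bound near $t=0$, uniform in $\varepsilon$.} For a constant $\theta\ge1$, let $\Xi(y,t)$ be the bounded solution of $\cL_0\Xi=\theta c\,\Xi$ with $\Xi=\Theta e^{-\theta R}$ at time $\varepsilon$. Since $z^+\le e^{\theta z}$, it follows from \eqref{eq:U}, \eqref{eq:U0} and Lemma \ref{lem:PL} that
\[
U_\varepsilon\le e^{\theta x+\nu^2\theta^2t/2}\,\Xi.
\]
For bounded $\phi$, the Feynman--Kac formula gives
\[
\int\phi(y)\,\Xi(y,\tau)\,dy=e^{k\tau}\,\E\big[\phi(Y_\tau)\,e^{\theta M^\varepsilon_\tau-\theta R(Y_\tau,\tau)}\big].
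\]
Fix $t\in[2\varepsilon,T]$ and choose $\theta=\ell(t)$. By \eqref{eq:c}, $\theta\int_{t/2}^t\sup_yc\,d\tau\le C$. Propagating $\Xi$ from time $t/2$ to time $t$ therefore gives
\[
\Xi(y,t)\le Ct^{-1/2}\,\E\exp\Big(-\frac{(y-Y_{t/2})^2}{Ct}+\theta M^\varepsilon_{t/2}-\theta R(Y_{t/2},t/2)\Big).
\]
By Lemma \ref{lem:front},
\[
\theta\,|R(Y_{t/2},t/2)-R(y,t/2)|\le C|y-Y_{t/2}|/\sqrt t,
\]
and half of the Gaussian exponent absorbs this term up to a constant. The Cauchy--Schwarz inequality and the exponential bound of Lemma \ref{lem:front} now yield
\begin{equation}\label{eq:small}
0\le U_\varepsilon(x,y,t)\le\exp\Big(\ell(t)\big[x+C-R(y,t/2)\big]-\frac{\dist(y,\cK)^2}{Ct}\Big).
\end{equation}
The right side tends to $0$ as $(x,y,t)\to(x_0,y_0,0)$, for every $(x_0,y_0)$. If $y_0\in\cK$, this holds because $R\to\infty$. If $y_0\notin\cK$, it holds because $R\ge0$ and $t\ell(t)\to0$.

\emph{Step 3: the limit.} By \eqref{eq:sand} and the interior estimates, a subsequence of $v_\varepsilon$ converges locally uniformly in $Q$ to some $v\in\cW$ that satisfies the obstacle equation. Estimate \eqref{eq:small} controls the tail at $x=-\infty$ uniformly in $\varepsilon$. So $u_\varepsilon\to u=\int_{-\infty}^xv\,dz$ locally uniformly, and $u^*-u$ obeys \eqref{eq:small}. Hence $u\in C(\bar Q)$ with $u(x,y,0)=x^+$, and $v$ solves \eqref{eq:v}.

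If $k\le0$, then $\cA[u_\varepsilon]=0$ by \eqref{eq:prim}, and so $\cA[u]=0$. As $u_x=v\le1$ is locally H\"older, $u$ is then a classical solution of \eqref{eq:u}.

\emph{Step 4: the front survives in the limit.} Let $J(y,t)$ be the bounded solution of
\[
\cL_0J=-c\,\Theta+\alpha e^{kt}c,\qquad J=\Theta\,(R+1)\ \text{ at time }\varepsilon,
\]
and put $\hat u=\bar u-x\Theta+J$. Since $F$ is even and convex and $0\le\bar v\le e^{kt}$,
\[
\lambda F(\hat u_x)=\lambda F(\Theta-\bar v)\ge c\,\Theta-\alpha e^{kt}c.
\]
Thus $\cA[\hat u]\ge0\ge\cA[u_\varepsilon]$. The difference $z=u_\varepsilon-\hat u$ grows at most linearly in $x$ and satisfies $\cL z\le C(\varepsilon)\lambda|z_x|$. By \eqref{eq:U0} it is nonpositive at time $\varepsilon$. Lemma \ref{lem:PL} gives $u_\varepsilon\le\hat u$.

For each small $t>0$, Lemma \ref{lem:cantor} provides a bounded open interval $I$ on which $\Theta(\cdot,t)\ge e^{kt}+1$. Duhamel's formula, \eqref{eq:c} and Lemma \ref{lem:front} give
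\[
\int_IJ(y,t)\,dy\le e^{kt}\,\E\big[\one_I(Y_t)\big(1+R(Y_t,t)-M_t^\varepsilon\big)\big]+C\int_0^T\!\!\int_\R c\,dy\,d\tau\le C(t),
\]
uniformly in $\varepsilon$. For $x>0$ we have $\bar u\le e^{kt}x+C$. Passing to the limit,
\[
\int_Iu(x,y,t)\,dy\le C(t)-|I|\,x\qquad(x>0).
\]
The right side tends to $-\infty$ as $x\to\infty$. Hence $v=u_x$ is negative somewhere at time $t$.
\end{proof}

\section{Concluding remarks}
For $q>3/2$, and so in the quadratic model of \cite{CDHL}, every classical solution of the HJB variational inequality gives the optimal abatement and purchase decisions. The only ambiguity is an additive function of price and time. For every $q>1$, nonnegativity alone singles out the value function. Theorems \ref{thm:v} and \ref{thm:non} show that $q=3/2$ is the exact threshold for the obstacle problem for all $\mu,r$, and for the classification of classical HJB solutions when $\mu\le r$.

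One case remains open. When $q\le3/2$ and $\mu>r$, we have not shown that the primitive of the second solution solves \eqref{eq:u}. We do not know whether Theorem \ref{thm:u}(ii) holds in that case.

\end{document}
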